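\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\res}{\operatorname{res}}

\title{The Exact Rate Gap of Compressive Rate Estimation with
Sublogarithmically Many Interferers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressive rate estimation, a controller predicts the rates of all
schedules in a network of $N$ links from $M$ superimposed pilot symbols.
With $k$ interferers per receiver, $M$ of order $k\log(N/k)$ is known to
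keep the rate gap bounded. We ask for the smallest possible gap. We assume
Gaussian noise, a pilot energy limit for each transmitter, channels that do
not depend on the randomness of the protocol, $k=N^{o(1)}$ and
$k\ln N/M\to R\in(0,\infty)$. Suppose that gains are unrestricted, pilots
are sent at data power, and schedules may contain more than $k$ links. If
$k\to\infty$ and $k=o(\ln N)$, then the minimax gap over all receivers
tends to $R/2$ nats. Non-adaptive Gaussian pilots with an exhaustive-search
decoder attain this value, and no protocol does better, even with unlimited
feedback after every symbol. The range of $k$ is sharp: if
$k/\ln N\to\infty$, the gap stays strictly below $R/2$, although it is at
least $(R-1-\ln R)/2$ for $R>1$. We also find the exact limit for
non-sparse channels with bounded total interference, when the schedule size
grows but is $o(\ln N)$. For fixed sparsity or schedule size, the same
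formulas give the threshold for serving all but a vanishing fraction of the
receivers.
\end{abstract}

\section{Introduction}

Network-assisted device-to-device (D2D) communication lets several links
share a resource block. Before it admits a set of links, the network
controller has to predict the rate that each of them will get. Measuring the
$N$ transmitters one after another takes $N$ pilot symbols, which is too many
in a large network.

Schreck, Jung and Sta\'nczak \cite{SJS} proposed to let all transmitters send
random pilots at the same time and to estimate the rates from the
superposition. For $k$-sparse channel vectors, they showed that a non-linear
decoder has a bounded rate gap once the pilot length $M$ is of order
$k\log(N/k)$. The size of this gap matters, because the controller must add
it to every rate requirement as a safety margin. There are three ways in
which one might hope to reduce it:
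\begin{itemize}
\item use a decoder that aims at the rates instead of the channel;
\item replace random pilots by designed ones;
\item adapt the pilots to the measurements already fed back.
\end{itemize}

Several lines of work bear on these options. The order $k\log(N/k)$ is
optimal for monitoring channel gains \cite{YLL}. In sparse regression,
Verzelen \cite{Ver} showed that minimax risks grow exponentially in
$k\log(N/k)/M$, without determining the constant in the exponent. Guo et al.\
\cite{GGWM} found the sharp constant for Gaussian designs when this ratio
tends to zero. Adaptivity has limits \cite{ACD}, but it does help in related
problems with a single receiver \cite{Oza,IPW}.

Closest to this paper are \cite{JKR} and \cite{RXZ}. Jin, Kim and Rao
\cite{JKR} treat sparse recovery as a multiple-access channel. For fixed $k$
and fixed amplitudes, they find the threshold for recovering the \emph{whole}
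support with a non-adaptive design. Converses for unsourced random access
\cite{Pol,ARF} similarly show that \emph{some fraction} of the messages is
lost above capacity. An exact bound on the rate gap needs more, namely that
\emph{all} interferers of a receiver are missed together. Reeves, Xu and
Zadik \cite{RXZ} proved an all-or-nothing theorem of this kind for i.i.d.\
Gaussian designs. It does not cover other designs, which can protect some
transmitters at the expense of the rest.

\subsection{Our Contribution}

We determine the limit of the rate gap over all pilots, feedback strategies
and decoders, for Gaussian noise and a pilot energy limit at each
transmitter. In the simplest case the gains are unrestricted, pilots are sent
at data power, and a schedule may contain all $k$ interferers of a receiver.
For $M$ proportional to $k\ln N$, the minimax gap is then
\begin{equation}\label{eq:headline}
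 (1+o(1))\,\frac{k\ln N}{2M}\ \text{nats},
 \qquad\text{if } k\to\infty \text{ and } k=o(\ln N).
\end{equation}
Corollary~\ref{cor:exact} gives the general formula and a second one for
channels that are not sparse. Theorem~\ref{thm:split} shows that
\eqref{eq:headline} can be beaten as soon as $k/\ln N\to\infty$, with
$k=N^{o(1)}$.

The main new tool is Lemma~\ref{lem:miss}. It says that above capacity, for
\emph{every} codebook, a decoder misses all $k$ messages with probability at
least $e^{-O(k)}$. Among $N$ receivers this event occurs many times if
$k=o(\ln N)$. Feedback cannot prevent it, because all receivers share the
same pilots.

Three other ingredients are borrowed. Our decoder is a penalized
least-squares rule like the extended Bayesian information criterion
\cite{CC}. Hiding a few large entries in a Gaussian background and bounding
the capacity is the method of Price and Woodruff \cite{PW}. Handling
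adaptivity by a union bound over everything the protocol could choose is
familiar from adaptive data analysis \cite{Dwo}.

\subsection{Notation}

Logarithms are natural, $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean
norm. The vector $\vec h_U$ agrees with $\vec h$ on the index set $U$ and is
zero elsewhere. We write $A+i$ for $A\cup\{i\}$. Entropy and mutual
information are $H(\cdot)$ and $I(\cdot\,;\cdot)$. The positive constants
$c,C$ may depend on parameters that are held fixed, but not on $N$, $k$ or
the channel.

\section{System Model}

There are $N$ links. Receiver $i$ has the channel vector
$\vec h_i\in\Complex^N$, scaled so that $|h_{i,j}|^2$ is the signal-to-noise
ratio at which it hears the data of transmitter $j$. As in \cite{SJS}, the
rate of link $i$ in a schedule $\set S\ni i$ is
\[
 r(\vec h_i,\set S)
 =\varrho\Bigl(|h_{i,i}|^2,\sum_{j\in\set S\setminus\{i\}}|h_{i,j}|^2\Bigr),
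 \qquad \varrho(x,y):=\ln\Bigl(1+\frac{x}{1+y}\Bigr).
\]
Schedules contain at most $n\ge2$ links. Direct gains satisfy
$|h_{i,i}|^2\le g$, where $g\in(0,\infty]$. For the cross gains we consider
two classes.

\begin{definition}[Channel classes]
In the \emph{sparse class}, each receiver $i$ has at most $k$ nonzero
coefficients $h_{i,j}$ with $j\ne i$, of arbitrary size. In the \emph{bounded
class}, each receiver satisfies $\sum_{j\ne i}|h_{i,j}|^2\le\rho$, and no
sparsity is assumed. For the bounded class we put $k:=n-1$.
\end{definition}

\section{Rate Estimation with Adaptive Pilots}

\subsection{Measurement Protocols}

Transmitter $j$ sends $\vec\phi_j\in\Complex^M$, the $j$th column of
$\vec\Phi$. Receiver $i$ observes
\[
 \vec z_i=\vec\Phi\vec h_i+\vec\mu_i,\qquad
 \vec\mu_i\sim\CN(\vec 0,\sigma^2\vec I_M),
\]
with independent noise at different receivers.

\begin{definition}[Protocol]
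A protocol has a random seed that is independent of the channels and the
noise. It chooses row $t$ of $\vec\Phi$ as a function of the seed and the
first $t-1$ observations of all receivers, subject to
$\|\vec\phi_j\|^2\le M$ for every $j$. From the seed and all observations it
computes estimates $\hat r_i(\set S)$. It is \emph{non-adaptive} if
$\vec\Phi$ depends only on the seed.
\end{definition}

Thus $\sigma^2$ is the ratio of data power to pilot power. It plays the role
of $P\xi^2$ in \cite{SJS}. The non-linear guarantee in \cite{SJS} allows
arbitrary bounded noise and holds for all channels at once. Our guarantees
are for Gaussian noise and for each fixed channel matrix.

\subsection{Problem Statement}

The rate gap of receiver $i$ is
\[
 \Delta_i:=\max_{\set S\ni i,\ |\set S|\le n}
 |\hat r_i(\set S)-r(\vec h_i,\set S)|.
\]

\begin{definition}[Minimax rate gap]
Fix $\varepsilon\in(0,1)$. Let $\Delta^*$ be the infimum of all $\Delta$ for
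which some protocol has $\Prob{\exists i:\Delta_i>\Delta}\le\varepsilon$ for
every channel matrix in the class.
\end{definition}

All theorems below use the following regime.

\begin{assumption}\label{ass}
The parameters $g$, $\rho>0$ and $\sigma^2>0$ are fixed, $N\to\infty$,
$1\le k\le N^{o(1)}$, and $k\ln N/M\to R\in(0,\infty)$. In the sparse class,
$\min\{1,(n-1)/k\}\to\gamma\in(0,1]$.
\end{assumption}

In particular, $M\to\infty$ and $\ln M=o(\ln N)$.

\section{Rate Gap Analysis}

\subsection{Preliminary Result}

Our bounds are expressed through the function
\[
 \omega(a):=\frac{\varrho(g,0)-\varrho(g,a)}2
 =\frac12\ln\frac{(1+g)(1+a)}{1+g+a},
\]
with $\omega(a)=\frac12\ln(1+a)$ for $g=\infty$. It is the gap caused by
interference of power $a$ whose origin is unknown. When a receiver $i$ is
fixed, we write $\vec h$ for $\vec h_i$.

\begin{lemma}\label{lem:rate}
Let $i\notin A$ and $\|\hat{\vec h}-\vec h_{A+i}\|\le\zeta$. Suppose that
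$\|\vec h_U\|^2\le a$ for every set $U$ of at most $n-1$ indices outside
$A+i$. Put $\hat x=|\hat h_i|^2$ and
$\hat y=\|\hat{\vec h}_{\set S\setminus\{i\}}\|^2$. Then the estimate
$\hat r_i(\set S)=\frac12[\varrho(\hat x,\hat y)+\varrho(\hat x,\hat y+a)]$
has $\Delta_i\le\omega(a)+2\zeta$.
\end{lemma}

This and all other proofs are given in Section~\ref{sec:proofs}.

\subsection{Gaussian Pilots}

For $T\subseteq[N]\setminus\{i\}$, let $M\res(T)$ be the squared distance of
the observation $\vec z$ from the span of the columns of $\vec\Phi$ indexed by
$T+i$. Given $\delta>0$ and an integer $q\ge1$, put
$\beta=(1+\delta)\ln N/M$. The decoder selects
\begin{equation}\label{eq:decoder}
 \hat T\in\arg\min_{|T|\le q}\ \bigl\{\ln\res(T)+\beta|T|\bigr\}
\end{equation}
and returns the least-squares fit $\hat{\vec h}$ supported on $\hat T+i$.

For the analysis, let $T^*$ be the set of $j\ne i$ with $h_j\ne0$ in the
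sparse class, and with $|h_j|^2>\rho/M^4$ in the bounded class. Define
\[
 v(A):=\sigma^2+\sum_{j\notin A+i}|h_j|^2 .
\]

\begin{lemma}\label{lem:decoder}
Fix $\delta,\zeta,C_0>0$ and let $q\ln N\le C_0M$. Let $\vec\Phi$ have
i.i.d.\ $\CN(0,1)$ entries. For large $N$, the following holds with
probability at least $1-e^{-cM}$. For every $\vec z$ within distance $1$ of
$\vec\Phi\vec h+\vec\mu$, the set $A=\hat T\cap T^*$ satisfies
\begin{align}
 \ln v(A)+\beta|A|&\le\ln v(A')+\beta|A'|+\zeta
 \quad\text{for all }A'\subseteq T^*,\ |A'|\le q,\label{eq:oracle}\\
 \|\hat{\vec h}-\vec h_{A+i}\|^2&\le\zeta\,v(A).\label{eq:fit}
\end{align}
\end{lemma}

The error is therefore one-sided. The decoder may overlook interferers, but
it assigns almost no power to false ones.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let
\[
 a^+=\begin{cases}
 \sigma^2e^{R}(1-e^{-\gamma R})&\text{in the sparse class},\\
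 \min\{\rho,\ (\rho+\sigma^2)(1-e^{-R})\}&\text{in the bounded class}.
 \end{cases}
\]
For every $\Delta>\omega(a^+)$ and large $N$, a non-adaptive protocol with
Gaussian pilots, muted when they exceed the energy limit, has
$\Prob{\Delta_i>\Delta}\le e^{-cM}$ for every receiver $i$ and every channel
matrix in the class.
\end{theorem}

\subsection{Arbitrary Protocols}

The next lemma concerns $k$ users who draw messages from a common codebook.
It assumes nothing about the codewords or the noise beyond a bound on mutual
information.

\begin{lemma}\label{lem:miss}
Fix $\vartheta\in(0,1)$ and let $N_0\to\infty$. Let
$\vec x_1,\dots,\vec x_{N_0}\in\Complex^M$, let $J_1,\dots,J_k$ be
independent and uniform on $[N_0]$, and let $\vec W$ be independent of them.
Suppose that $\vec Z=\sum_l\vec x_{J_l}+\vec W$ satisfies
\[
 I(J_1,\dots,J_k;\vec Z)\le(1-\vartheta)\,k\ln N_0 .
\]
Let $\set D(\vec Z)$ be any list of at most $k$ indices, and let $X$ be the
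number of $l$ with $J_l\notin\set D(\vec Z)$.
\begin{enumerate}
\item[(a)] If $k=o(\ln N_0)$, then for large $N_0$
\[
 \Prob{X=k}\ge\tfrac12\bigl(\tfrac{\vartheta}{3}\,2^{-k}\bigr)^{3/\vartheta}.
\]
\item[(b)] If $k=N_0^{o(1)}$ and $0<\theta<\vartheta$, then
$\Prob{X\ge\theta k}\ge\vartheta-\theta-o(1)$.
\end{enumerate}
\end{lemma}

Part (b) is the usual Fano argument. For part (a), suppose that a decoder
almost always finds at least one message. We subtract that message, put a
simulated user in its place, and run the decoder again. The proof shows that
the decoder cannot keep returning only simulated users. It would therefore
recover almost all messages, which is impossible above capacity.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, and consider one of the following cases:
\begin{enumerate}
\item[(i)] the sparse class, $k=o(\ln N)$ and $a^-=\gamma\sigma^2(e^R-1)$;
\item[(ii)] the bounded class, $k=o(\ln N)$ and
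$a^-=\min\{\rho,(\rho+\sigma^2)(1-e^{-R})\}$;
\item[(iii)] the sparse class, $n>k$ and
$a^-=\theta\sigma^2(e^{(1-\theta)R}-1)$ for a fixed $\theta\in(0,1)$.
\end{enumerate}
For every $\Delta<\omega(a^-)$ there is a distribution on channel matrices in
the class with the following property. For every protocol, with probability
$1-o(1)$, the number of receivers with $\Delta_i>\Delta$ is at least
$Ne^{-Ck}$ in cases (i) and (ii), and at least $N/C$ in case (iii).
\end{theorem}

If $k\to\infty$, then $Ne^{-cM}\to0$, so Theorem~\ref{thm:upper} covers all
receivers together. If $k=o(\ln N)$, then $Ne^{-Ck}\to\infty$. Since
$a^+=a^-$ in case (i) with $\gamma=1$ and in case (ii), we obtain the main
result.

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{ass} hold with $k\to\infty$ and $k=o(\ln N)$. For every
$\varepsilon\in(0,1)$,
\[
 \Delta^*\longrightarrow
 \begin{cases}
 \omega\bigl(\sigma^2(e^R-1)\bigr)&\text{in the sparse class with }n>k,\\[2pt]
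 \omega\bigl(\min\{\rho,(\rho+\sigma^2)(1-e^{-R})\}\bigr)
 &\text{in the bounded class}.
 \end{cases}
\]
For fixed $k$ the same values are thresholds in the following sense. Any
larger gap can be guaranteed for all but a vanishing expected fraction of the
receivers. For any smaller gap, every protocol fails at a constant fraction
of the receivers on some channel matrix.
\end{corollary}

With $\sigma^2=1$ and $g=\infty$ the first limit is $R/2$, which is
\eqref{eq:headline}. The pairing of one cellular link with one D2D link is
covered by the bounded class with $n=2$.

\subsection{More Than Logarithmically Many Interferers}

The condition $k=o(\ln N)$ cannot be dropped. When $k/\ln N\to\infty$, a
random split of the transmitters divides the interferers of every receiver
almost evenly. It then pays to give the two groups unequal numbers of slots.

\begin{theorem}\label{thm:split}
Let Assumption~\ref{ass} hold for the sparse class with $n>k$ and
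$k/\ln N\to\infty$. Then
\[
 \limsup\Delta^*<\omega\bigl(\sigma^2(e^R-1)\bigr),
\]
and a non-adaptive protocol achieves this improvement.
\end{theorem}

The improvement is limited. Take $\sigma^2=1$, $g=\infty$ and $R>1$, and use
$\theta=1/R$ in Theorem~\ref{thm:lower}(iii). Then $1+a^-\ge e^{R-1}/R$, so in
the setting of Theorem~\ref{thm:split}
\[
 \tfrac12(R-1-\ln R)\le\liminf\Delta^*\le\limsup\Delta^*<\tfrac12R .
\]

\section{Numerical Examples}

Table~\ref{tab} solves the formulas of Corollary~\ref{cor:exact} for the
normalized pilot length $M/(k\ln N)$. The entries are limits, and we make no
claim about the speed of convergence. For sparse channels and pilots at data
power, a gap of half a bit costs $k\log_2N$ symbols. For comparison, the
sufficient condition in \cite[Corollary~1]{SJS} asks for more than
$700\,k\ln(N/k)$ symbols, with a convex decoder and the stronger type of
guarantee described above.

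\begin{table}[htb]
\centering
\caption{Limiting value of $M/(k\ln N)$ for a given rate gap, with $g=\infty$}
\label{tab}
\begin{tabular}{lccc}
\toprule
 & $1/4$ bit & $1/2$ bit & $1$ bit\\
\midrule
Sparse class, $\sigma^2=1$ & 2.89 & 1.44 & 0.72\\
Sparse class, $\sigma^2=0.1$ & 0.61 & 0.42 & 0.29\\
Bounded class, $\sigma^2=1$, $\rho=10$ & 26.1 & 10.5 & 3.14\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In the regime of Corollary~\ref{cor:exact}, the random non-adaptive
measurements of \cite{SJS} are optimal, including the constant, when they are
combined with the decoder \eqref{eq:decoder}. Neither pilot design nor
feedback reduces the limiting gap. For sparse channels, the formula ceases to
hold once $k$ grows faster than $\ln N$.

Some cases remain open. For sparse channels with $\gamma<1$, our bounds $a^-$
and $a^+$ differ, although their ratio tends to one as $R\to0$. We do not know
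the exact limit when $k$ is of order $\ln N$ or larger, or when $k$ is fixed
and every receiver must be served. Finally, \eqref{eq:decoder} is an
exhaustive search, and we have not shown that an efficient decoder attains the
limit for growing $k$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:rate}}

\begin{IEEEproof}
Put $x=|h_i|^2$ and $y=\|\vec h_{\set S\cap A}\|^2$. The true rate is
$\varrho(x,y+u)$ for some $u\in[0,a]$. The function
\[
 -\partial_y\varrho(x,y)=\frac{x}{(1+y)(1+x+y)}
\]
is nonnegative, increasing in $x$ and decreasing in $y$. Hence the rate lies
in the interval $[\varrho(x,y+a),\varrho(x,y)]$, whose length is at most
$2\omega(a)$. Each endpoint is a difference of two terms of the form
$\ln(b+\|\vec w\|^2)$, where $b\ge1$ and $\vec w$ is a restriction of
$\vec h_{A+i}$. Such a term is $1$-Lipschitz in $\vec w$. Replacing
$\vec h_{A+i}$ by $\hat{\vec h}$ thus moves the midpoint by at most $2\zeta$.
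\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:decoder}}

\begin{IEEEproof}
Put $\lambda=\ln N/M$ and fix a small $\eta>0$. We have $q\ln M=o(M)$ and
$|T^*|\le M^4$, so $T^*$ has $e^{o(M)}$ subsets of size at most $q$. We show
that each of the following four statements holds with probability
$1-e^{-cM}$.

\emph{1) Every column has norm at most $M$.} This follows from a Chernoff
bound and $N\le e^{C_0M}$. As a consequence, if $B$ is disjoint from $T^*+i$
and $|B|\le q$, then $\|\vec\Phi\vec h_B\|\le1$. Indeed, this norm is zero in
the sparse class and at most $q\sqrt\rho/M$ in the bounded class.

\emph{2) For all $A\subseteq T^*$ with $|A|\le q$, both $\res(A)$ and
$\|\vec z-\vec\Phi\vec h_{A+i}\|^2/M$ lie between $e^{-\eta}v(A)$ and
$e^{\eta}v(A)$.} The vector $\vec\Phi(\vec h-\vec h_{A+i})+\vec\mu$ has
distribution $\CN(\vec0,v(A)\vec I_M)$ and is independent of the $o(M)$
columns in $A+i$. Apply chi-square concentration and a union bound. Since
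$v(A)\ge\sigma^2$, a perturbation of norm $1$ changes both quantities by a
factor $1+o(1)$.

\emph{3) For $A\subseteq T^*$ and $B$ disjoint from $T^*+i$, with
$|A|+|B|\le q$,}
\begin{equation}\label{eq:false}
 \res(A\cup B)\ge e^{-\lambda|B|-2\eta}\res(A).
\end{equation}
We may assume $B\neq\emptyset$. The vector
$\vec y=\vec\Phi(\vec h-\vec h_B)+\vec\mu$ is independent of the columns in
$B$. Project onto the orthogonal complement of the columns in $A+i$, which has
dimension $M'=M-|A|-1$. There the columns in $B$ span a uniformly random
subspace. The fraction of the squared norm of the projected $\vec y$ that lies
outside this subspace is $\mathrm{Beta}(M'-|B|,|B|)$ distributed. It is at
most $t\in(0,1)$ with probability at most
\[
 \binom{M'-1}{|B|-1}t^{M'-|B|}\le M^qt^{M-q-1}.
\]
For $t=e^{-\lambda|B|-\eta}$ this is $N^{-|B|}e^{-\eta M+o(M)}$, which allows
a union bound over $A$ and $B$. Finally $\|\vec z-\vec y\|\le2$ by 1), while
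the distances involved are at least $c\sqrt M$ by 2) and
$t\ge e^{-C_0-\eta}$. This gives \eqref{eq:false}.

\emph{4) There is $\kappa>0$, depending only on $C_0$, such that
$\|\vec\Phi\vec x\|\ge\kappa\sqrt M\|\vec x\|$ for all $(q+1)$-sparse
$\vec x$.} For a fixed unit vector,
$\Prob{\|\vec\Phi\vec x\|^2\le4\kappa^2M}\le(4e\kappa^2)^M$. Take an
$M^{-2}$-net of the unit sphere on each support. These nets have at most
$N^{q+1}(3M^2)^{2(q+1)}\le e^{(2C_0+o(1))M}$ points in total. Choose
$4e\kappa^2=e^{-2C_0-1}$ and apply a union bound. By 1), passing to the
nearest net point changes $\|\vec\Phi\vec x\|$ by at most $1$.

Now write $\hat T=A\cup B$ with $A=\hat T\cap T^*$ and
$B=\hat T\setminus T^*$. By \eqref{eq:false}, the minimum in
\eqref{eq:decoder} is at least
\[
 \ln\res(A)+\beta|A|+\delta\lambda|B|-2\eta .
\]
Comparing with the candidate $A'$ and using 2) gives \eqref{eq:oracle} with
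$4\eta$ in place of $\zeta$. Comparing with the candidate $A$ gives
$\lambda|B|\le2\eta/\delta$, and hence
$\res(\hat T)\ge e^{-3\eta-2\eta/\delta}v(A)$. By 4) and Pythagoras' theorem,
\[
 \kappa^2\|\hat{\vec h}-\vec h_{A+i}\|^2
 \le\frac{\|\vec z-\vec\Phi\vec h_{A+i}\|^2}{M}-\res(\hat T)
 \le\bigl(e^{\eta}-e^{-3\eta-2\eta/\delta}\bigr)v(A).
\]
Both claims follow when $\eta$ is small enough.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{IEEEproof}
Draw $\vec\Phi$ with i.i.d.\ $\CN(0,1)$ entries. Transmitter $j$ sends
$\sqrt{1-\delta}\,\vec\phi_j$, unless this vector has energy above $M$, in
which case it is muted. The controller divides the observations by
$\sqrt{1-\delta}$ and decodes with the full matrix $\vec\Phi$. The noise
variance becomes $\sigma_\delta^2=\sigma^2/(1-\delta)$, and we use this value
in the definition of $v(A)$.

A transmitter is muted with probability at most $e^{-cM}$. So, except with
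exponentially small probability, no transmitter in $T^*+i$ is muted. The
remaining muted terms $h_j\vec\phi_j$ vanish in the sparse class. In the
bounded class they are independent and centered, with total second moment at
most $\rho e^{-cM}$. By Markov's inequality, muting changes the observation by
more than $1$ only with exponentially small probability. Hence
Lemma~\ref{lem:decoder} applies.

For $U\subseteq T^*\setminus A$ with $|A\cup U|\le q$, taking $A'=A\cup U$ in
\eqref{eq:oracle} gives
\begin{equation}\label{eq:subset}
 \|\vec h_U\|^2\le v(A)\bigl(1-e^{-\beta|U|-\zeta}\bigr).
\end{equation}

In the sparse class take $q=k$. Every $U\subseteq T^*\setminus A$ is then
allowed in \eqref{eq:subset}, and $A'=T^*$ gives
\begin{equation}\label{eq:total}
 v(A)\le\sigma_\delta^2\,e^{\beta|T^*\setminus A|+\zeta}.
\end{equation}
Here $|T^*\setminus A|\le k$, and a schedule contains at most $\min\{k,n-1\}$
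indices of $T^*$.

In the bounded class take
$q=k+\lceil(1+\ln(1+\rho/\sigma^2))/\beta\rceil$ and $\zeta\le1$. Then
\eqref{eq:oracle} with $A'=\emptyset$ gives $|A|\le q-k$. So
\eqref{eq:subset} holds whenever $|U|\le k$, with
$v(A)\le\rho+\sigma_\delta^2$. Scheduled indices outside $T^*$ add at most
$k\rho/M^4$, and the total interference never exceeds $\rho$.

In both classes $v(A)$ is bounded and $\beta k\to(1+\delta)R$. Given
$a>a^+$, choose $\delta$ and $\zeta$ small. The hypotheses of
Lemma~\ref{lem:rate} then hold with this $a$ and, by \eqref{eq:fit}, with an
arbitrarily small fitting error. Continuity of $\omega$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:miss}}

\begin{IEEEproof}
Write $\vec J=(J_1,\dots,J_k)$. By assumption,
\begin{equation}\label{eq:equiv}
 H(\vec J\mid\vec Z)\ge\vartheta k\ln N_0 .
\end{equation}

We begin with (b). Given $\vec Z$, describe each $J_l$ by its position in
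$\set D(\vec Z)$, or declare it missed and write it out. This shows
$H(\vec J\mid\vec Z)\le k\ln(k+1)+\Ex[X]\ln N_0$. Hence
$\Ex[X]\ge(\vartheta-o(1))k$, and (b) follows from $X\le k$.

For (a), let $p$ be the claimed lower bound and put $\tau=p/(2k)$.

\emph{Step 1: lists for fewer users.} For $1\le r\le k$ and
$\vec y\in\Complex^M$, define
\[
 \set L_r(\vec y)=\Bigl\{j:\
 \Prob{j\in\set D\bigl(\vec y+\vec x_{J'_1}+\dots+\vec x_{J'_{k-r}}\bigr)}
 \ge\tau\Bigr\},
\]
where the $J'_l$ are independent and uniform. The probabilities in this
definition sum to at most $k$. Therefore
$|\set L_r(\vec y)|\le k/\tau=e^{O(k)}$. For a nonempty $U\subseteq[k]$ put
$\vec Z_U=\sum_{l\in U}\vec x_{J_l}+\vec W$. Call $U$ \emph{stuck} if
$J_l\notin\set L_{|U|}(\vec Z_U)$ for all $l\in U$.

\emph{Step 2: some large set is stuck.} Start from $U=[k]$. As long as $U$ is
nonempty and not stuck, delete the first $l\in U$ with
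$J_l\in\set L_{|U|}(\vec Z_U)$. Let $U^*$ be the final set.

Given $\vec Z$, we can describe $\vec J$ by the number of deletions, by $l$
and the list position of $J_l$ for each deletion, and by the values $J_l$ for
$l\in U^*$. The description can be decoded because each $\vec Z_U$ is obtained
from $\vec Z$ by subtracting codewords that are already known. Thus
\[
 H(\vec J\mid\vec Z)\le\ln(k+1)+k\ln(k^2/\tau)+\Ex|U^*|\,\ln N_0 .
\]
The first two terms are $O(k^2)=o(k\ln N_0)$. By \eqref{eq:equiv},
$\Ex|U^*|\ge(\vartheta-o(1))k$, so $|U^*|\ge\vartheta k/2$ with probability at
least $\vartheta/3$. There are $2^k$ subsets of $[k]$. Hence, for some
$r\ge\vartheta k/2$, a fixed set of size $r$ is stuck with probability
\[
 \pi\ge\tfrac{\vartheta}{3}\,2^{-k}.
\]
By symmetry, this probability is the same for all sets of size $r$. So is its
conditional version $\pi(\vec W)$ given $\vec W$.

\emph{Step 3: stuck sets cover all users.} Let $m=\lfloor k/r\rfloor$. Let
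$U_1,\dots,U_m$ be the first $m$ consecutive blocks of length $r$, and put
$U_{m+1}=\{k-r+1,\dots,k\}$. These sets cover $[k]$, and only $U_m$ and
$U_{m+1}$ overlap.

Condition on $\vec W$ and on the $J_l$ with $l\in U_m\cap U_{m+1}$. The events
that $U_m$ and $U_{m+1}$ are stuck are then independent and equally likely.
By Jensen's inequality, given $\vec W$ alone, both occur with probability at
least $\pi(\vec W)^2$. Given $\vec W$, the other blocks are independent of
these two and of each other. Since $m+1\le3/\vartheta$, a second use of
Jensen's inequality gives
\[
 \Prob{U_1,\dots,U_{m+1}\text{ are all stuck}}
 \ge\Ex\bigl[\pi(\vec W)^{m+1}\bigr]\ge\pi^{m+1}\ge2p .
\]

\emph{Step 4: stuck users are rarely listed.} Fix a set $U$ of size $r$ and
condition on $\vec W$ and $(J_l)_{l\in U}$. Then $\vec Z$ is $\vec Z_U$ plus
$k-r$ independent uniform codewords. If $U$ is stuck, the definition of
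$\set L_r$ shows that each $J_l$ with $l\in U$ belongs to $\set D(\vec Z)$
with conditional probability less than $\tau$. Summing over
$U_1,\dots,U_{m+1}$ and using $(m+1)r\le2k$, we obtain
$\Prob{X=k}\ge2p-2k\tau=p$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{IEEEproof}
If $g=\infty$, replace it by a finite value for which $\Delta<\omega(a^-)$
still holds. Let $s=\min\{k,n-1\}$ in cases (i) and (ii), and
$s=\lceil\theta k\rceil$ in case (iii). By the definition of $a^-$, we can fix
$b>0$, $w\ge0$ and $\vartheta,\delta\in(0,1)$ such that
\begin{equation}\label{eq:choice}
 \liminf\omega(sb/k)>\Delta,\qquad
 \ln\Bigl(1+\frac{b}{\sigma^2+w}\Bigr)<(1-\vartheta)(1-\delta)R .
\end{equation}
The choices are as follows.
\begin{itemize}
\item In case (i), $w=0$ and $b$ is slightly below $\sigma^2(e^R-1)$.
\item In case (ii), $b$ is slightly below $a^-$ and $w$ is slightly below
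$\rho-b$.
\item In case (iii), $w=0$, $b$ is slightly below
$\sigma^2(e^{(1-\theta)R}-1)$, and $\vartheta>\theta$.
\end{itemize}

\emph{Step 1: the channel distribution.} Put $N_0=\lfloor N^{1-\delta}\rfloor$.
Let $J_1,\dots,J_k$ be independent and uniform on $[N_0]$, and let
$\vec d\sim\CN(\vec0,(w/N_0)\vec I_{N_0})$ be independent of them. With
$\vec e_j$ denoting the $j$th unit vector, set
\[
 T=\{J_1,\dots,J_k\},\qquad
 \vec u=\sqrt{b/k}\,\sum_{l}\vec e_{J_l}+\vec d .
\]
Consider the event that the $J_l$ are distinct,
$\max_j|d_j|\le N_0^{-1/4}$ and $\|\vec d\|^2\le w+N_0^{-1/4}$. By union
bounds and Chebyshev's inequality, it fails with probability at most
$N_0^{-1/3}$ for large $N$. Let $\mathsf P$ be the law of $(T,\vec u)$
conditioned on this event. Under $\mathsf P$ we have
$\|\vec u\|^2\le b+w+o(1)$, and $\vec u$ is $k$-sparse if $w=0$.

Each of the $K=N-N_0$ receivers $i>N_0$ gets an independent sample
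$(T_i,\vec u_i)$ from $\mathsf P$. Its channel equals $\vec u_i$ on $[N_0]$,
has $h_{i,i}=\sqrt g$, and is zero elsewhere. The other receivers have zero
channels. The resulting matrix belongs to the class.

\emph{Step 2: accurate rates yield a list.} Fix the estimates
$\hat r_i(\cdot)$ of a receiver $i>N_0$. Call a possible sample $(T,\vec u)$
\emph{consistent} if it would give $\Delta_i\le\Delta$. Suppose that two
consistent samples had $|T\setminus T'|\ge s$. Schedule link $i$ with $s$
links from $T\setminus T'$. The two rates differ by
$2\omega(sb/k)+o(1)>2\Delta$, which is impossible.

Let $\set D$ be the set $T'$ of one consistent sample, or the empty set if
there is none. Then $|\set D|\le k$, and every sample with
$|T\setminus\set D|\ge s$ has $\Delta_i>\Delta$.

\emph{Step 3: fixed pilots.} Call $\vec\Psi\in\Complex^{M\times N_0}$
admissible if its columns have energy at most $M$. For a fixed admissible
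$\vec\Psi$ and $(T,\vec u)\sim\mathsf P$, define
\[
 f_{\vec\Psi}(\vec z)=\min_{|\set D|\le k}
 \Prob{|T\setminus\set D|\ge s\ \middle|\ \vec\Psi\vec u+\vec\mu=\vec z}.
\]
To bound its mean, first consider the model of Step 1 without conditioning.
The matrix $\vec G=\vec\Psi\vec\Psi^H/N_0$ has eigenvalues $y_t\ge0$ with
$\sum_ty_t\le M$. The vector $\vec W=\vec\Psi\vec d+\vec\mu$ is Gaussian with
covariance $w\vec G+\sigma^2\vec I_M$. The covariance of
$\vec Z=\vec\Psi\vec u+\vec\mu$ is at most $(b+w)\vec G+\sigma^2\vec I_M$. The
maximum entropy bound, concavity and \eqref{eq:choice} give
\[
 I(\vec J;\vec Z)\le\sum_{t=1}^M\ln\Bigl(1+\frac{by_t}{\sigma^2+wy_t}\Bigr)
 \le M\ln\Bigl(1+\frac b{\sigma^2+w}\Bigr)\le(1-\vartheta)k\ln N_0 .
\]
By Lemma~\ref{lem:miss}, every list rule misses at least $s$ of the $J_l$ with
probability at least $p$. Here $p=e^{-Ck}$ in cases (i) and (ii), and $p$ is a
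positive constant in case (iii). In all cases $p=N^{-o(1)}$. Conditioning
costs at most $N_0^{-1/3}$, so under $\mathsf P$
\begin{equation}\label{eq:mean}
 \Ex f_{\vec\Psi}(\vec\Psi\vec u+\vec\mu)\ge p/2 .
\end{equation}

\emph{Step 4: all pilots at once.} Put
\[
 F(\vec\Psi)=\sum_{i>N_0}f_{\vec\Psi}(\vec\Psi\vec u_i+\vec\mu_i).
\]
For fixed $\vec\Psi$, this is a sum of $K$ independent variables in $[0,1]$.
By \eqref{eq:mean} and a Chernoff bound,
$\Prob{F(\vec\Psi)\le Kp/4}\le e^{-Kp/16}$.

Admissible matrices have Frobenius norm at most $N$. They therefore have an
admissible $N^{-2}$-net in this norm, of size at most
\[
 (3N^3)^{2MN_0}=\exp\bigl(N^{1-\delta+o(1)}\bigr).
\]
Since $Kp=N^{1-o(1)}$, with probability $1-o(1)$ we have $F\ge Kp/4$ on the
whole net, and also $\|\vec\mu_i\|\le N$ for all $i$.

The posterior in the $i$th term of $F$ has a density with respect to
$\mathsf P$. At $(T',\vec u')$ this density is proportional to
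\[
 \exp\bigl(-\|\vec\mu_i+\vec\Psi(\vec u_i-\vec u')\|^2/\sigma^2\bigr).
\]
Both $\vec u_i$ and $\vec u'$ have bounded norm. Moving $\vec\Psi$ to the
nearest net point changes the exponent by $O(1/N)$, uniformly in $\vec u'$. So
it changes every posterior probability, and hence $F$, by a factor
$1+O(1/N)$. With probability $1-o(1)$, we conclude that
\begin{equation}\label{eq:uniform}
 F(\vec\Psi)\ge Kp/8\quad\text{for all admissible }\vec\Psi .
\end{equation}

\emph{Step 5: adaptive protocols.} Fix the seed. The observations determine
the transmitted matrix $\vec\Phi$. Let $\vec\Psi$ consist of its first $N_0$
columns. Multiplying the conditional densities slot by slot shows that the
likelihood of the observations, as a function of the channels, is proportional
to
\[
 \prod_{i>N_0}\exp\bigl(-\|\vec z_i-\sqrt g\,\vec\phi_i
 -\vec\Psi\vec u_i\|^2/\sigma^2\bigr).
\]
Given all observations, the samples $(T_i,\vec u_i)$ are therefore
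independent. Each has the posterior that it would have if $\vec\Psi$ had been
fixed in advance.

The estimates are functions of the observations. So the events
$\{\Delta_i>\Delta\}$ are conditionally independent, and by Step 2 their
conditional probabilities sum to at least $F(\vec\Psi)$. The bound
\eqref{eq:uniform} holds for the matrix that the protocol actually chose. A
final Chernoff bound shows that at least $Kp/16$ of these events occur, with
probability $1-o(1)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:split}}

\begin{IEEEproof}
Fix a small $x\in(0,1/4)$ and put $m_1=\frac12+x$ and $m_2=\frac12-x$. Assign
each transmitter to group $1$ or $2$ by a fair coin. Group $l$ gets its own
$\lfloor m_lM\rfloor$ slots. In them it runs the protocol of
Theorem~\ref{thm:upper} at $1/m_l$ times the power, which respects the energy
limit. After rescaling, this is the same measurement problem with noise
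variance $m_l\sigma^2$ and with the channel restricted to group $l$.

Fix a receiver. Let $T_l$ be its set of interferers in group $l$, let
$A_l\subseteq T_l$ be the set from Lemma~\ref{lem:decoder}, and put
\[
 U_l=T_l\setminus A_l,\qquad E_l=\|\vec h_{U_l}\|^2,\qquad
 \alpha=|A_1|/k,\qquad t=\sigma^2Re^{4R}.
\]
In this proof, $\lesssim$ denotes an inequality up to an additive error that
can be made arbitrarily small, uniformly in the channel, by taking
$\delta,\zeta$ small and $N$ large. From \eqref{eq:total}, \eqref{eq:subset}
and $m_l\ge1/4$, we get
\begin{equation}\label{eq:groups}
 E_l\lesssim m_l\sigma^2\bigl(e^{R|U_l|/(m_lk)}-1\bigr),\qquad
 \|\vec h_U\|^2\lesssim t|U|/k\quad\text{for }U\subseteq U_l .
\end{equation}

Define the truncated energy $\bar E(U)=\sum_{j\in U}\min\{|h_j|^2,t/k\}$. By
Hoeffding's inequality, except with probability $e^{-ck}$,
\[
 |T_1|/k\lesssim\tfrac12,\qquad |T_2|/k\lesssim\tfrac12,\qquad
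 \bar E(T_2)\lesssim\bar E(T_1).
\]
Since $k/\ln N\to\infty$, these bounds and \eqref{eq:groups} hold at all
receivers with probability $1-o(1)$.

Let $\psi(m)=m\sigma^2(e^{R/(2m)}-1)$. The function
$y\mapsto m\sigma^2(e^{Ry/m}-1)$ has slope at least $\sigma^2R$ for $y\ge0$.
The first bound in \eqref{eq:groups} thus gives
\[
 E_1\lesssim\psi(m_1)-\sigma^2R\alpha,\qquad E_2\lesssim\psi(m_2).
\]
Apply the second bound in \eqref{eq:groups} to the set of $j\in U_2$ with
$|h_j|^2>t/k$. This gives $E_2\lesssim\bar E(U_2)$, and so
\[
 E_2\lesssim\bar E(T_2)\lesssim\bar E(T_1)\le E_1+t\alpha .
\]
We now have two bounds on the missed power:
\[
 E_1+E_2\lesssim\psi(m_1)+\psi(m_2)-\sigma^2R\alpha,\qquad
 E_1+E_2\lesssim2\psi(m_1)+t\alpha .
\]
Averaging them with weights proportional to $t$ and $\sigma^2R$ eliminates
$\alpha$:
\[
 E_1+E_2\lesssim a(x):=\psi(m_1)+\psi(m_2)
 -\frac{\psi(m_2)-\psi(m_1)}{1+e^{4R}} .
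\]
Here $a(0)=\sigma^2(e^R-1)$. Moreover
$\psi'(\frac12)=\sigma^2(e^R-1-Re^R)<0$, so
$a'(0)=2\psi'(\frac12)/(1+e^{4R})<0$. Fix $x$ with $a(x)<a(0)$.

By \eqref{eq:fit}, the sum of the two fitted vectors is arbitrarily close to
$\vec h_{(A_1\cup A_2)+i}$. Lemma~\ref{lem:rate} now gives
$\limsup\Delta^*\le\omega(a(x))<\omega(a(0))$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{SJS} J.~Schreck, P.~Jung, and S.~Sta\'nczak, ``Compressive rate
estimation with applications to device-to-device communications,''
arXiv:1504.07365, 2015.

\bibitem{YLL} H.~Yao, X.~Li, and S.~C. Liew, ``Achieving the scaling law of
SNR-monitoring in dynamic wireless networks,'' arXiv:1008.0053, 2010.

\bibitem{Ver} N.~Verzelen, ``Minimax risks for sparse regressions: Ultra-high
dimensional phenomenons,'' \emph{Electron. J. Stat.}, vol.~6, 2012.

\bibitem{GGWM} Y.~Guo, S.~Ghosh, H.~Weng, and A.~Maleki, ``A note on the
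minimax risk of sparse linear regression,'' arXiv:2405.05344, 2024.

\bibitem{ACD} E.~Arias-Castro, E.~J. Cand\`es, and M.~A. Davenport, ``On the
fundamental limits of adaptive sensing,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~1, 2013.

\bibitem{Oza} L.~H. Ozarow, ``The capacity of the white Gaussian multiple
access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30,
no.~4, 1984.

\bibitem{IPW} P.~Indyk, E.~Price, and D.~P. Woodruff, ``On the power of
adaptivity in sparse recovery,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{JKR} Y.~Jin, Y.-H. Kim, and B.~D. Rao, ``Limits on support recovery
of sparse signals via multiple-access communication techniques,'' \emph{IEEE
Trans. Inf. Theory}, vol.~57, no.~12, 2011.

\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik, ``The all-or-nothing phenomenon
in sparse linear regression,'' in \emph{Proc. COLT}, 2019.

\bibitem{Pol} Y.~Polyanskiy, ``A perspective on massive random-access,'' in
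\emph{Proc. IEEE ISIT}, 2017.

\bibitem{ARF} K.~Andreev, P.~Rybin, and A.~Frolov, ``Unsourced random
access,'' arXiv:2509.25074, 2025.

\bibitem{CC} J.~Chen and Z.~Chen, ``Extended Bayesian information criteria
for model selection with large model spaces,'' \emph{Biometrika}, vol.~95,
no.~3, 2008.

\bibitem{PW} E.~Price and D.~P. Woodruff, ``$(1+\epsilon)$-approximate sparse
recovery,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{Dwo} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and
A.~Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in
\emph{Proc. NIPS}, 2015.

\end{thebibliography}
\end{document}
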